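# The Liu–Storey-type conjugate gradient method NMLS can converge sublinearly on strongly convex quadratics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conjugate gradient methods with sufficient descent directions are expected to converge at least linearly on strongly convex problems. We show that this fails for the NMLS method of Abubakar et al. (2022), for every positive value of its parameter $t$. On strongly convex functions with Lipschitz gradient, the objective error is $O(1/k)$ under the Wolfe and Armijo-like line searches, and this order is attained on quadratics in two variables. Under the strong Wolfe conditions with decrease constant below $1/2$, suitable steps attain it on every such quadratic, from every point where the gradient is not an eigenvector of the Hessian. The Armijo-like search leaves no choice of step. With backtracking factor at most $1/2$, it attains the same order from specially chosen starting points, for an open set of Hessians whose condition numbers come arbitrarily close to one. The cause is a fourth power in the conjugate gradient parameter. If it is replaced by a power $p\ge1$, linear convergence under these Wolfe conditions is guaranteed exactly when $p\le 2$. All results assume exact arithmetic.

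*Mathematics Subject Classification:* 65K05, 90C52, 90C60

*Keywords:* Unconstrained optimization, Conjugate gradient method, Line search, Rate of convergence, Lower bound

## 1. Introduction

In this paper, we determine the worst-case rate of a Liu–Storey-type conjugate gradient (CG) method on strongly convex functions.

Much of the work on nonlinear CG methods modifies the classical formulas to obtain descent and global convergence (see, for example, Gilbert and Nocedal, 1992; Hager and Zhang, 2005, 2006). The effect of such modifications on the rate of convergence has received less attention.

The problem of interest is
$$\min_{x\in\mathbb R^n} f(x),\tag{1}$$
where $f$ has a Lipschitz gradient. Write $g_k=\nabla f(x_k)$ and $y_k=g_{k+1}-g_k$. A CG method takes the steps
$$x_{k+1}=x_k+s_k,\qquad s_k=\alpha_kd_k,\qquad d_0=-g_0,\tag{2}$$
and the directions studied here have the sufficient descent property
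$$g_k^Td_k\le-\|g_k\|^2.\tag{3}$$
The Wolfe conditions on $\alpha_k$, with $0<\vartheta<\sigma<1$, are
$$f(x_{k+1})\le f(x_k)+\vartheta\alpha_kg_k^Td_k,\tag{4}$$
$$g_{k+1}^Td_k\ge\sigma g_k^Td_k.\tag{5}$$
Their strong form replaces (5) by $|g_{k+1}^Td_k|\le-\sigma g_k^Td_k$. The Armijo-like search (cf. Grippo and Lucidi, 1997), with $\rho,\vartheta\in(0,1)$, takes the first $\alpha_k$ among $1,\rho,\rho^2,\dots$ for which
$$f(x_k+\alpha_kd_k)\le f(x_k)-\vartheta\alpha_k^2\|d_k\|^2.\tag{6}$$

Building on Dong et al. (2015) and Aminifard and Babaie-Kafaki (2019), Abubakar et al. (2022) modified the formula of Liu and Storey (1991) so that (3) holds for any line search. They called the result NMLS. For bounded level sets they established $\liminf\|g_k\|=0$ under (6), and under (4)–(5) provided that $\sum\|d_k\|^{-2}=\infty$. They gave no rate, and we know of none in later work.

For related methods the known rates are linear. Polak and Ribière (1969) gave an angle bound that yields a linear rate for their method on strongly convex functions with exact line search, and Das Gupta et al. (2023) sharpened that rate. Li and Zhou (2014) proved local R-linear convergence of a descent variant with Armijo steps. On quadratics, a wrong initial direction can reduce finite termination to linear convergence (Crowder and Wolfe, 1972; Powell, 1976). The nonconvergence example of Powell (1984) uses a nonconvex function.

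We show that no linear rate holds for NMLS with $t>0$. Its worst-case objective error on strongly convex functions has exact order $1/k$, under (4)–(5) with $\vartheta<1/2$ and under (6) with $\rho\le1/2$. Reaching $\|g_k\|\le\epsilon$ can therefore take order $\epsilon^{-2}$ iterations on one fixed, nearly spherical quadratic. This is the order associated with steepest descent on general nonconvex functions (Cartis et al., 2010).

The main difficulty is the search (6). On a given quadratic, the starting point alone must then produce the whole slow run. We prescribe the step lengths and obtain the run as a fixed point in a space of sequences. This idea comes from the anti-integrable limit in dynamics (Aubry and Abramovici, 1990).

Section 2 states the algorithm and proves the upper and lower bounds. Section 3 gives examples and an application, and Section 4 concludes. We write $X\asymp Y$ when $X/Y$ lies between two positive constants.

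## 2. Algorithm and theoretical results

Put
$$G_k=\|g_k\|,\quad D_k=\|d_k\|,\quad u_k=-g_k^Td_k,\quad w_k=g_{k+1}^Td_k,\quad \delta_k=w_k/u_k .$$
For $t\ge0$ and $p\ge1$, define
$$\beta_{k+1}=\frac{g_{k+1}^Ty_k}{u_k},\qquad \gamma_{k+1}=1+\frac{\beta_{k+1}w_k}{G_{k+1}^2},\qquad \tau_{k+1}=\alpha_kw_k\Big(\frac{\beta_{k+1}}{u_k}+t\frac{\|y_k\|^2}{u_k^p}\Big),\tag{7}$$
and
$$d_{k+1}=\begin{cases}-g_{k+1},& g_{k+1}^Ty_k\le0,\\ -g_{k+1}+\beta_{k+1}d_k,& g_{k+1}^Ty_k>0,\ w_k\le0,\\ -\gamma_{k+1}g_{k+1}+(\beta_{k+1}-\tau_{k+1})d_k,& g_{k+1}^Ty_k>0,\ w_k>0.\end{cases}\tag{8}$$
NMLS is the case $p=4$. There $\beta_{k+1}-\tau_{k+1}$ is the parameter $\beta^{MLS}_{k+1}$ of Abubakar et al. (2022).

**Algorithm 1: NMLS with exponent $p$**

- **Input:** $x_0$, $t\ge0$, $p\ge1$, a tolerance $\epsilon\ge0$ and the line search constants. Put $k=0$ and $d_0=-g_0$.
- **Step 1:** Stop if $G_k\le\epsilon$.
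- **Step 2:** Find $\alpha_k$ by (4)–(5) or by (6), and put $x_{k+1}=x_k+\alpha_kd_k$.
- **Step 3:** Form $d_{k+1}$ by (7)–(8), increase $k$ by one and return to Step 1.

In this section $\epsilon=0$. The first lemma is Lemma 2.1 of Abubakar et al. (2022), whose proof does not depend on $p$.

**Lemma 2.1.** *The directions (8) satisfy $u_k\ge G_k^2$, and hence $D_k\ge G_k$.*

**Proof.** We have $u_0=G_0^2$. In the three cases of (8), $u_{k+1}-G_{k+1}^2$ equals $0$, $-\beta_{k+1}w_k$ and $\tau_{k+1}w_k$. Each is nonnegative when $u_k>0$. □

**Remark 2.2.** On a quadratic with minimizer $0$, multiplying $x_k$ and $d_k$ by $c>0$ multiplies the term containing $t$ in $\tau_{k+1}$ by $c^{4-2p}$. For $p>2$, a slight overshoot near the minimizer can therefore almost reverse the search direction. In our slow runs this happens at every iteration from some point on.

We begin with the upper bound.

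**Assumption 2.3.** The function $f$ is $\mu$-strongly convex and its gradient is $L$-Lipschitz.

Put $e_k=f(x_k)-\min f$. The assumption gives $2\mu e_k\le G_k^2\le2Le_k$.

**Theorem 2.4.** *Suppose Assumption 2.3 holds and the steps are chosen by (4)–(5) or by (6). There is $c>0$, depending only on $\mu,L,p$ and the line search constants, such that*
$$e_k-e_{k+2}\ge c\min\{e_k,\ t^{-1/2}e_k^{p/2}\},\tag{9}$$
*where the second entry is omitted if $t=0$. Consequently $e_k\to0$ R-linearly if $t=0$ or $p\le2$, and $e_k=O(k^{-2/(p-2)})$ if $p>2$. In particular, $e_k=O(1/k)$ for NMLS.*

**Proof.** The letters $c,C$ denote positive constants of the stated kind. Strong convexity and $e_{k+1}\le e_k$ give $\alpha_ku_k\ge\mu\|s_k\|^2/2$. Condition (5) gives $\alpha_k\ge(1-\sigma)u_k/(LD_k^2)$, while backtracking gives $\alpha_k\ge\min\{1,\rho u_k/((L/2+\vartheta)D_k^2)\}$. By Lemma 2.1, either search therefore yields
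$$e_k-e_{k+1}\ge c\|s_k\|^2,\qquad c\frac{G_k^2}{D_k}\le\|s_k\|\le\frac{2u_k}{\mu D_k}\le\frac{2G_k}{\mu}.\tag{10}$$
It follows that $|\beta_{k+1}|D_k\le2LG_{k+1}/\mu$. In the third case of (8), we have $0<\alpha_kw_k\le y_k^Ts_k\le L\|s_k\|^2$, so
$$\frac{\alpha_kw_k}{u_k}\le\frac{4L}{\mu^2},\qquad \frac{\alpha_kw_k\|y_k\|^2D_k}{u_k^p}\le\frac{2L^3\|s_k\|^3}{\mu u_k^{p-1}}.$$
Also $\gamma_{k+1}G_{k+1}\le G_{k+1}+\beta_{k+1}D_k$ in that case. Thus, in all three cases,
$$D_{k+1}\le C\big(G_{k+1}+t\|s_k\|^3G_k^{2-2p}\big).\tag{11}$$

*1st case:* $e_{k+1}\le e_k/2$ or $t\|s_k\|^4\ge G_k^{2p}$. Then step $k$ alone gives (9).

*2nd case:* neither inequality holds. Then $G_{k+1}\asymp G_k$, and (11) gives $D_{k+1}\le C(G_k+t^{1/4}G_k^{2-p/2})$. By (10), $\|s_{k+1}\|\ge c\min\{G_k,t^{-1/4}G_k^{p/2}\}$, so step $k+1$ gives (9).

Since $e_k\le e_0$, (9) gives a linear rate if $t=0$ or $p\le2$. If $p>2$, it gives $e_k-e_{k+2}\ge c'e_k^{1+\ell}$, where $\ell=(p-2)/2$ and $c'>0$ is independent of $k$. Hence $e_{k+2}^{-\ell}-e_k^{-\ell}\ge\ell c'$, which proves the last claim. □

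For the lower bounds, let
$$f(x)=\tfrac12x^TAx,\qquad A=\operatorname{diag}(\lambda,\mu)=\lambda B,\qquad B=\operatorname{diag}(1,m),\qquad 0<m<1.$$
With $a_k=\lambda\alpha_k$, a step is described by
$$g_{k+1}=g_k+a_kBd_k.\tag{12}$$
This implies $\alpha_k=(1+\delta_k)u_k/d_k^TAd_k$, so $\delta_k$ is the relative overshoot of the step. Write
$$g_k=G_k\big((-1)^k\sin\varphi_k,\ \cos\varphi_k\big),\qquad d_k=-D_k\big((-1)^k\cos\psi_k,\ \sin\psi_k\big),\tag{13}$$
and set
$$r_k=\varphi_{k+1}-\psi_k,\quad \chi_{k+1}=\psi_k+\psi_{k+1},\quad Q_k=\frac{G_{k+1}}{G_k},\quad R_k=1-(1-m)\sin^2\psi_k.$$
Thus $\chi_{k+1}$ is the angle between $d_{k+1}$ and $-d_k$. We have $\varphi_{k+1}+\psi_{k+1}=\chi_{k+1}+r_k$ and
$$u_k=G_kD_k\sin(\varphi_k+\psi_k),\qquad w_k=G_{k+1}D_k\sin r_k.\tag{14}$$

**Lemma 2.5.** *Consider nonzero vectors of the form (13) with $u_k>0$ and $0\le\psi_k\le\varphi_{k+1}<\pi/2$, and let $a_k>0$.*

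*(i) Equation (12) is equivalent to*
$$Q_k=\frac{\cos\varphi_k\cos\psi_k-m\sin\varphi_k\sin\psi_k}{\cos\varphi_{k+1}\cos\psi_k+m\sin\varphi_{k+1}\sin\psi_k},\qquad \frac{D_k}{G_k}=\frac{\sin(\varphi_k+\psi_k)+Q_k\sin r_k}{a_kR_k}.\tag{15}$$

*(ii) If (12) holds, then*
$$\beta_{k+1}=a_kQ_k\,\frac{\sin r_k+(1-m)\cos\varphi_{k+1}\sin\psi_k}{\sin(\varphi_k+\psi_k)}\ge0.\tag{16}$$
*If also $r_k>0$, the third case of (8) applies.*

*(iii) The formula in the third case of (8) is equivalent to the two equations*
$$D_{k+1}\sin\chi_{k+1}=\gamma_{k+1}G_{k+1}\cos r_k,\tag{17}$$
$$D_{k+1}\cos(\chi_{k+1}+r_k)=(\tau_{k+1}-\beta_{k+1})D_k\cos r_k.\tag{18}$$

**Proof.** For (i), take the inner products of (12) with $((-1)^{k+1}m\sin\psi_k,\cos\psi_k)$ and with $d_k$. These vectors are independent, since only the first is orthogonal to $Bd_k$.

For (ii), expand $g_{k+1}^Ty_k=a_kg_{k+1}^TBd_k$ and use (14).

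For (iii), take inner products with $((-1)^{k+1}\sin\psi_k,\cos\psi_k)$ and $((-1)^k\cos\varphi_{k+1},\sin\varphi_{k+1})$. These are orthogonal to $d_k$ and $g_{k+1}$ respectively, and their determinant is $\pm\cos r_k\ne0$. □

We first show that Theorem 2.4 is sharp under the Wolfe conditions.

**Theorem 2.6.** *Let $p>2$, $t>0$, $0<\vartheta<1/2$ and $\vartheta<\sigma<1$. Let $f$ be a strongly convex quadratic on $\mathbb R^2$, and suppose that $g_0\neq0$ is not an eigenvector of its Hessian. Then there are strong Wolfe steps for which Algorithm 1 gives $e_k\asymp(k+1)^{-2/(p-2)}$.*

**Proof.** After a translation and a rotation, $f$ has the form above. Put $\ell=(p-2)/2$ and $\sigma_0=\min\{\sigma,1-2\vartheta,1/4\}$. Every step with $|\delta_k|\le\sigma_0$ is a strong Wolfe step. Define $K>0$ by
$$\frac{t\sigma_0K^4}{81\cdot2^p\lambda}=6.$$

*Reduction to a small gradient.* Take $\delta_0=0$. Then $g_1\ne0$ is orthogonal to $g_0$, and $d_1$ is the linear CG direction, which points at the minimizer. Taking $\delta_1=-\theta$ with small $\theta>0$ gives $g_2=\theta g_1$ and $g_2^Ty_1<0$, so $d_2=-g_2$. We renumber from this iterate and reflect the axes if necessary. We may thus assume that $\psi_0=\pi/2-\varphi_0\in(0,\pi/2)$ is fixed and that $G_0$ is as small as we wish. All later gradients are then small too, since $G_k^2\le G_0^2/m$. Below, $o(1)$ refers to $G_0\to0$ and is uniform in $k$.

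*Steering the next direction.* In the setting of Lemma 2.5, regard the third formula of (8) as a function of $\delta_k\ge0$. By (17)–(18), it defines a continuous angle $\chi_{k+1}\in(0,\pi)$ with
$$\cot\chi_{k+1}=\tan r_k+\frac{(\tau_{k+1}-\beta_{k+1})D_k}{\gamma_{k+1}G_{k+1}\cos r_k},\qquad \tau_{k+1}\ge\frac{t\delta_ku_k^{4-p}}{\lambda D_k^4}.\tag{19}$$
The inequality follows from $\alpha_k\ge u_k/d_k^TAd_k$ and $\|Ad_k\|D_k\ge d_k^TAd_k$. At $\delta_k=0$ we have $\chi_{k+1}\ge\pi/2$. For $\delta_k>0$ the formula gives the actual next direction. By (14) and (17),
$$u_{k+1}\le\gamma_{k+1}(1+r_k/\chi_{k+1})G_{k+1}^2\qquad\text{if }\chi_{k+1}<\pi/2.\tag{20}$$

Call the index $k$ *good* if
$$\psi_k=KG_k^\ell,\qquad0<\varphi_k\le2\psi_k,\qquad u_k\le2G_k^2.$$

*1st case: $k=0,1$.* Let $\delta_k$ range over $[0,G_k^{2\ell}]$. For $k=0$, the exact step gives $\varphi_1=\psi_0$. Hence, on this range,
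$$G_{k+1}\asymp D_k\asymp G_k,\quad u_k\asymp G_k^2,\quad r_k=O(G_k^{2\ell}),\quad\beta_{k+1}=O(1),\quad\gamma_{k+1}=1+o(1).\tag{21}$$
At the right endpoint, (19) gives $\tau_{k+1}\ge cG_k^{-2\ell}$ and so $\chi_{k+1}=O(G_k^{2\ell})$. By continuity, some $\delta_0>0$ gives $\chi_1=\psi_0$, that is, $\psi_1=0$.

Now $\varphi_1=\psi_0+o(1)$, and $D_1\asymp G_1$ by (17). The next step leaves the second coordinate of the gradient unchanged. Thus (21) and the endpoint estimate also hold for $k=1$. Some $\delta_1>0$ therefore gives $\psi_2=\chi_2=KG_2^\ell$. Since $\varphi_2=r_1=o(\psi_2)$, (20) shows that the index $2$ is good.

*2nd case: $k$ is good.* Write $\psi=\psi_k$ and let $\delta_k$ range over $[0,\sigma_0]$. By (14),
$$\frac{G_k}{3\psi}\le D_k\le\frac{3G_k}{\psi},$$
and so $a_k=O(\psi^2)$. Equation (12) gives $Q_k=1+O(\psi^2)$ and $\varphi_{k+1}=O(\psi)$. From $Q_k\sin r_k=\delta_k\sin(\varphi_k+\psi)$ we get $0\le r_k\le0.8\psi$. By (16), $\beta_{k+1}$ and $\gamma_{k+1}-1$ are $O(\psi^2)$.

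At $\delta_k=\sigma_0$, (19) and the choice of $K$ give $\tau_{k+1}\ge6$. Then $\cot\chi_{k+1}\ge(2-o(1))/\psi$, so $\chi_{k+1}<\psi$. Hence some $\delta_k\in(0,\sigma_0)$ gives $\chi_{k+1}=\psi+KG_{k+1}^\ell$. For this step,
$$\psi_{k+1}=KG_{k+1}^\ell=(1+o(1))\psi,\qquad 0<\varphi_{k+1}\le1.8\psi.$$
Together with (20), this shows that $k+1$ is good.

All indices $k\ge2$ are thus good, and
$$e_k-e_{k+1}\le\alpha_ku_k=O(\psi_k^2G_k^2)=O(e_k^{1+\ell}).$$
In particular $e_{k+1}\ge e_k/2$, so $e_{k+1}^{-\ell}-e_k^{-\ell}=O(1)$. This proves the lower bound, and Theorem 2.4 gives the upper bound. □

We now turn to the Armijo-like search, where the steps can no longer be chosen.

**Theorem 2.7.** *Let $p=4$, $t>0$, $0<\rho\le1/2$ and $0<\vartheta<1$. There is $\eta>0$, depending only on $\rho$, with the following property. Let $f$ be a strongly convex quadratic on $\mathbb R^n$ whose Hessian has two eigenvalues $\mu,\lambda$ satisfying*
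$$0<1-\rho^i\mu<\eta,\qquad0<\rho^i\lambda-1<\eta^2(1-\rho^i\mu)\tag{22}$$
*for some integer $i\ge0$ with $\rho^{-i}\ge4\vartheta$. Then there are a point $x_0$ and constants $c,C>0$ such that Algorithm 1 with the search (6) satisfies*
$$\frac c{k+1}\le e_k\le\frac C{k+1},\qquad\alpha_k\le\frac C{k+1}\qquad\text{for all }k\ge0.$$

**Proof.** The plane through the minimizer spanned by the two eigenvectors is invariant under the algorithm, so we may use the coordinates (13). In this proof, the constants in $O(\cdot)$ and $\asymp$ depend only on $\rho$, and $\eta$ is small in terms of them. Put
$$\nu=1-\rho^i\mu,\qquad\varpi=\frac{\rho^i\lambda-1}{\nu},\qquad q=\sqrt\rho,\qquad b=\frac q{1+q}<\frac12 .$$
Then $\nu<\eta$, $\varpi<\eta^2$, $\lambda>1$ and $1-m\le2\eta$.

*Step 1: the step lengths.* Let $\alpha_0=\rho^i$, and let $\alpha_1$ be the power of $\rho$ for which $a_1=\lambda\alpha_1\in(\rho\eta,\eta]$. Split $\{1,2,\dots\}$ into consecutive blocks $I_1,I_2,\dots$ of *odd* lengths $N_j$, where
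$$\Big|N_j-\frac{\ln(1/\rho)}{ma_1\rho^{j-1}}\Big|\le1.\tag{23}$$
For $k\in I_j$, put $\alpha_k=\alpha_1\rho^{j-1}$ and $h_k=\sqrt{a_k}$. Summing (23) gives
$$a_k\asymp(k+1/\eta)^{-1}\qquad(k\ge1).\tag{24}$$

For a sequence $z=(z_k)_{k\ge1}$, define
$$\|z\|_*=\sup_j\Big(\max_{k\in I_j}|z_k|+\sum_{k,\,k+1\in I_j}|z_{k+1}-z_k|\Big).$$
We use the following elementary properties.

- The norm is submultiplicative. Shifting the index by one increases it by at most a constant factor. Changing one entry by $\theta$ changes it by $O(|\theta|)$.
- A Lipschitz function applied to the entries of a block multiplies their variation by at most its Lipschitz constant.
- The sequences $h_{k\pm1}/h_k$ and their reciprocals have norm $O(1)$.
- If $|z_k|\le\theta a_k$ for all $k$, then $\|z\|_*=O(\theta)$, by (23).
- An alternating sum of consecutive entries within one block is at most $\|z\|_*$ in absolute value.

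*Step 2: candidate angles.* Let $\mathcal C$ be the set of triples $(\varphi_1,\xi,\zeta)$, consisting of a number and two sequences, such that
$$h_1\le\varphi_1\le h_1/b,\qquad\xi_1=0,\quad\|\xi\|_*\le\sqrt\eta,\qquad\zeta_k\ge0,\quad\|\zeta\|_*\le\eta.$$
This set is nonempty, convex and compact in the product topology. For a point of $\mathcal C$, define
$$\chi_k=h_k(1+\xi_k)\quad(k\ge2),\qquad r_k=h_k\zeta_k\quad(k\ge1),$$
$$\psi_k=\chi_{k+1}-\chi_{k+2}+\chi_{k+3}-\cdots,\qquad\varphi_{k+1}=\psi_k+r_k\qquad(k\ge1).$$

Because the blocks have odd lengths, $h_{k+1}-h_{k+2}+\cdots$ equals $bh_k$ if an even number of indices follow $k$ in its block, and $(1-b)h_k$ otherwise. The terms containing $\xi$ contribute at most $\sqrt\eta\,h_k/(1-q)$ in absolute value. The same estimates bound the tails, so the series converges uniformly on $\mathcal C$.

Complete the definitions by
$$\psi_0=\arctan(\varpi\cot\varphi_1),\quad\varphi_0=\tfrac\pi2-\psi_0,\quad r_0=\varphi_1-\psi_0,\quad\chi_1=\psi_0+\psi_1.$$
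Then $\chi_{k+1}=\psi_k+\psi_{k+1}$ for all $k\ge0$. Since $\varpi<\eta^2$ and $h_1^2>\rho\eta$,
$$0<\psi_0=O(\eta h_1),\quad r_0\asymp h_1,\quad\psi_1=(b+O(\sqrt\eta))h_1,\quad\varphi_k\asymp\psi_k\asymp\chi_k\asymp h_k\ \ (k\ge1).\tag{25}$$

*Step 3: candidate vectors.* Leave $G_0>0$ free for the moment. Put $D_0=G_0$ and $Q_0=\nu\sin\psi_0/\cos\varphi_1$. Then $d_0=-g_0$ and
$$g_1=G_0(-\varpi\nu\cos\psi_0,\ \nu\sin\psi_0)=(I-\alpha_0A)g_0.$$
For $k\ge1$, define $Q_k$ and $D_k$ by (15). Thus (12) holds for every $k\ge0$.

The numbers $\delta_k,\beta_{k+1},\gamma_{k+1}$ do not depend on $G_0$. From (14)–(16) and (25), for $k\ge1$,
$$Q_k=1+O(a_k),\quad D_k\asymp\frac{G_k}{h_k},\quad\delta_k=O(\eta),\quad\beta_{k+1}=O(\eta a_k),\quad\gamma_{k+1}=1+O(\eta a_k).\tag{26}$$
For the initial step,
$$Q_0=O(\eta^2h_1),\qquad\delta_0=O(\eta),\qquad\beta_1=O(Q_0h_1),\qquad\gamma_1=1+O(a_1).\tag{27}$$

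It remains to satisfy (17) and (18). By (15), the equations (17) are
$$\sin\chi_k\,\big[\sin(\varphi_k+\psi_k)+Q_k\sin r_k\big]=a_kR_k\gamma_k\cos r_{k-1}\qquad(k\ge1).\tag{28}$$
By (7), the equations (18) are, for $k\ge0$,
$$\frac t\lambda\,\frac{a_k^3\|Bd_k\|^2w_k}{u_k^4}=\Lambda_k,\qquad\Lambda_k:=\frac{D_{k+1}\cos(\chi_{k+1}+r_k)}{D_k\cos r_k}+\beta_{k+1}(1-\alpha_k\delta_k).\tag{29}$$

The number $\Lambda_0$ does not depend on $G_0$ and is at least a constant times $Q_0/h_1$. For $k=0$, the left side of (29) is a positive multiple of $G_0^{-4}$, of size $\asymp(t/\lambda)Q_0h_1G_0^{-4}$. We *define* $G_0$ by this equation. Then $\lambda G_0^4/t=O(a_1)$. Setting $W_k=\lambda G_k^4/(ta_k^2)$, we obtain
$$W_1=O(Q_0^4/a_1)=O(\eta^9).\tag{30}$$

*Step 4: a self-map of $\mathcal C$.* We solve each remaining equation for one unknown and mark the new value by a plus sign.

For $k=1$, equation (28) leads to
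$$\varphi_1^+=\arcsin\Big(\frac{a_1R_1\gamma_1\cos r_0}{\sin\chi_1}-Q_1\sin r_1\Big)-\psi_1.$$
By (25)–(27), $\varphi_1^+=(1/b-b+O(\sqrt\eta))h_1$. This lies in $[h_1,h_1/b]$.

For $k\ge2$, equation (28) reads $\sin^2\chi_k=a_kF_k$, where
$$\begin{aligned}F_k&=R_k\gamma_k\cos r_{k-1}-\frac{\sin\chi_k}{a_k}\big[\sin(\chi_k+r_{k-1})-\sin\chi_k+Q_k\sin r_k\big]\\&=1-(1+\xi_k)\Big(\frac{h_{k-1}}{h_k}\zeta_{k-1}+\zeta_k\Big)+O(\eta a_k).\end{aligned}$$
The second line uses $1-m\le2\eta$. With $F_1=1$, the properties in Step 1 give $\|F-1\|_*=O(\eta)$. Put $\xi_1^+=0$ and
$$\xi_k^+=h_k^{-1}\arcsin\big(h_k\sqrt{F_k}\big)-1\qquad(k\ge2).$$
On each block, $h_k=h$ is constant. The function $F\mapsto h^{-1}\arcsin(h\sqrt F)-1$ is Lipschitz near $1$, uniformly in $h$, and its value at $1$ is $O(\eta)$. Hence $\|\xi^+\|_*=O(\eta)$, which is at most $\sqrt\eta$.

For $k\ge1$, put
$$U_k=\frac{\sin(\varphi_k+\psi_k)}{h_k},\qquad V_k=\frac{h_kD_k}{G_k},\qquad S_k=\frac{\|Bd_k\|^2}{D_k^2}.$$
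By (14), equation (29) becomes
$$\sin r_k=h_kW_kM_k,\qquad M_k:=\frac{U_k^4V_k\Lambda_k}{S_kQ_k}.\tag{31}$$
Here $U_1\asymp1$, and
$$U_k=1+\xi_k+\frac{h_{k-1}}{h_k}\zeta_{k-1}+O(a_k)\qquad(k\ge2).$$
For all $k\ge1$,
$$V_k=U_k+\zeta_k+O(a_k),\qquad\Lambda_k=\frac{h_kV_{k+1}}{h_{k+1}V_k}+O(a_k),\qquad S_k=1+O(a_k).$$
Each of $U,V,\Lambda,S,Q$ therefore has entries $\asymp1$ and norm $O(1)$. The same is then true of $M$.

The sequence $W$ need not be bounded at an arbitrary point of $\mathcal C$, so we truncate it. Let $\widetilde W_k=\min\{W_k,\eta^2\}$. Within a block, $\ln W_{k+1}-\ln W_k=4\ln Q_k=O(a_k)$. The function $z\mapsto\min\{\exp z,\eta^2\}$ is $\eta^2$-Lipschitz, so $\|\widetilde W\|_*=O(\eta^2)$. Put
$$\zeta_k^+=h_k^{-1}\arcsin(h_k\widetilde W_kM_k).$$
Then $\zeta_k^+>0$ and $\|\zeta^+\|_*=O(\eta^2)$, which is at most $\eta$.

Thus $(\varphi_1,\xi,\zeta)\mapsto(\varphi_1^+,\xi^+,\zeta^+)$ maps $\mathcal C$ into itself. It is continuous: each output coordinate is a continuous function of finitely many angles, and each angle is continuous on $\mathcal C$ by Step 2. A continuous self-map of a nonempty compact convex subset of a Hausdorff locally convex space has a fixed point (Tychonoff, 1935). Fix one. At this point, (28) holds and every $r_k$ is positive.

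*Step 5: the truncation is inactive.* Let $\Gamma_k=G_k\cos\varphi_k$ be the second coordinate of $g_k$. By (12), $\Gamma_{k+1}=\Gamma_k-ma_kD_k\sin\psi_k$. Substituting for $D_k$ from (17), which now holds, gives
$$\ln\frac{\Gamma_{k+1}}{\Gamma_k}=-ma_k\frac{\psi_k}{\chi_k}+O(a_k^2)\qquad(k\ge1).$$
If $k\ge2$ and $k,k+1$ lie in the same block, then
$$\frac{\psi_k}{\chi_k}+\frac{\psi_{k+1}}{\chi_{k+1}}=1+\psi_k\Big(\frac1{\chi_k}-\frac1{\chi_{k+1}}\Big)=1+O(|\xi_{k+1}-\xi_k|).$$
Pairing all indices of $I_j$ except the first, we get $\sum_{k\in I_j}\psi_k/\chi_k=N_j/2+O(1)$. By (23),
$$\sum_{k\in I_j}\ln\frac{\Gamma_{k+1}}{\Gamma_k}=\ln q+O(a_1\rho^{j-1}).$$
The errors are summable in $j$, and $\Gamma_k$ changes by a bounded factor within a block. Therefore
$$G_k/h_k\asymp G_1/h_1\qquad(k\ge1).\tag{32}$$
By (30), $W_k\asymp W_1=O(\eta^9)$, so $W_k<\eta^2$ for all $k$. Hence $\widetilde W=W$, and (31) holds. By Lemma 2.5, the vectors $g_k,d_k$ are those produced by (8) from $x_0=A^{-1}g_0$ with the prescribed step lengths.

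*Step 6: the search selects these step lengths.* For a trial step $\alpha$, put $\omega=\alpha\,d_k^TAd_k/u_k$. Condition (6) is equivalent to
$$\omega\Big(1+\frac{2\vartheta D_k^2}{d_k^TAd_k}\Big)\le2.$$
Since $\mu>(1-\eta)\rho^{-i}\ge3\vartheta$, the bracket lies in $(1,5/3]$. For $\alpha=\alpha_k$, (26)–(27) and $r_k>0$ give $\omega=1+\delta_k\in(1,6/5)$, so this trial is accepted. Every earlier trial has $\omega>1/\rho\ge2$ and is rejected.

Finally, (24), (32) and $2\mu e_k\le G_k^2\le2\lambda e_k$ give the stated bounds. □

## 3. Examples

The following examples are consequences of Theorem 2.7, not computations. We take $p=4$, $\rho=1/4$, $t=0.1$ and decrease constant $\vartheta=3\times10^{-5}$, as in the Armijo-like benchmark of Abubakar et al. (2022).

**Example 3.1.** For $0<\nu<\eta$, let $A=\operatorname{diag}(1+\nu^3,1-\nu)$ and $f(x)=\frac12x^TAx$. A unit gradient step multiplies $\|x\|$ by at most $\nu$, and NMLS with exact line search stops within two steps. Nevertheless, (22) holds with $i=0$, so NMLS with the search (6) has a run with $e_k\asymp1/(k+1)$. The condition number tends to one as $\nu\to0$. The inequalities in (22) are strict, so they define a nonempty open set of Hessians in every dimension $n\ge2$.

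**Example 3.2.** The Sum Squares function $f(x)=\sum_{j=1}^njx_j^2$ is test problem F36 of that benchmark. Its Hessian has eigenvalues $2,4,\dots,2n$. For large $i$, take $\lambda=4^i+2$ and an even integer $\mu$ with $\eta/2<1-4^{-i}\mu<\eta$. Then (22) holds. So, in every sufficiently large dimension, this problem has a starting point with $e_k\asymp1/(k+1)$.

These starting points are specially chosen, and we do not claim that a typical run is slow. However, every branch test and line search test along the constructed run is strict. For each $N$, an open set of starting points therefore satisfies $e_k\ge c/(2k+2)$ for all $k\le N$. Hence no estimate $e_k\le C\theta^ke_0$, with $C$ and $\theta<1$ independent of $x_0$, can hold even for almost every $x_0$.

### 3.1. Application to the cost of the stopping test

**Corollary 3.3.** *Let $t>0$ and suppose Assumption 2.3 holds. As $\epsilon\to0$, NMLS with the search (6) reaches $\|g_k\|\le\epsilon$ within $O(\epsilon^{-2})$ iterations and $O(\epsilon^{-2}\log(1/\epsilon))$ function evaluations. If $\rho\le1/2$, both orders are attained by a quadratic in two variables and a starting point that do not depend on $\epsilon$.*

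**Proof.** Theorem 2.4 gives $G_k^2=O(1/k)$. Before the method stops, (10)–(11) give $D_k=O(\epsilon^{-3})$ and $\alpha_k\ge cG_k^2/D_k^2\ge c'\epsilon^8$. Each search therefore uses $O(\log(1/\epsilon))$ trials.

In the run of Theorem 2.7, $G_k^2\ge c/(k+1)$. Also $\alpha_k\le C/(k+1)$, so search $k$ uses at least $\log_{1/\rho}((k+1)/C)$ trials. Summing over $k$ gives the lower bounds. □

## 4. Conclusions

For $t>0$, the worst-case objective error of NMLS on strongly convex functions with Lipschitz gradient has exact order $1/k$. This holds under Wolfe steps with $\vartheta<1/2$ and under the Armijo-like search with $\rho\le1/2$. The order does not improve on nearly spherical quadratics in two variables. Replacing the fourth power by a square, or taking $t=0$, keeps sufficient descent and restores linear convergence under both searches. We have not settled the Armijo-like lower bound for $\rho>1/2$, nor the size of the set of starting points with sublinear runs.
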